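# SHARP PERFORMANCE BOUNDS FOR MULTI-AGENT INTERPOLATED POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-agent interpolated policy gradient (MAIPG) mixes the return of a stochastic policy with the value that a factorized critic assigns to the greedy action. Existing bounds on its bias contain an approximation error of the critic, which can be as large as the range of returns. We show that this term can be removed. Let $\gamma\ge1/3$ be the discount factor and $\nu$ the interpolation weight, and let the greedy joint action have probability at least $p\ge\gamma$. Then every least-squares critic with a free state-dependent scale and shift gives bias at most $\nu(1-p)/((1-\gamma)(1-\gamma p))$, which is exactly the worst case of a perfect critic. The threshold $p\ge\gamma$ is optimal. For monotonic factorization no threshold is needed, and for linear factorization we determine it asymptotically. Beyond the thresholds we determine the worst-case bias up to a factor $\gamma$. We also treat inexactly fitted critics and TD($\lambda$) targets.

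## 1 INTRODUCTION

In cooperative multi-agent reinforcement learning, the number of joint actions is exponential in the number of agents. Value factorization methods such as VDN (Sunehag et al. (2017)) and QMIX (Rashid et al. (2018)) avoid this growth by assembling the critic from individual utilities. Such a critic is usually unable to represent the true Q-function.

The paper *Multi-Agent Interpolated Policy Gradients*, cited below as MAIPG, uses a factorized critic to reduce the variance of policy gradients. Its main results, Propositions 3 and 4 there, bound the resulting bias by two terms. The first is of order $\sqrt\epsilon/(1-\gamma)^2$, where $e^{-\epsilon}$ bounds the probability of the greedy joint action from below. The second is the uniform error of the critic or, for linear factorization, a smoothness term carrying the factor $e^{\epsilon/2}$.

The first term can be sharpened with the tight simulation lemma of Lobel & Parr (2024). That lemma says nothing about the second term, which accounts for the factorization. Already for two agents with two actions each, the uniform error can be half the range of returns, however small $\epsilon$ is.

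In this paper, we show that the two errors do not add up in the worst case. The normal equations of least squares prevent a critic from being very wrong at the greedy action when the greedy and stochastic policies differ the most. Our main result, Proposition 2, gives the exact range of $(\epsilon,\gamma)$ in which factorization costs nothing in the worst case. This range contains every case in which the bounds of MAIPG are nontrivial. The result needs no realizability, smoothness or global optimality, and it does not depend on the numbers of agents and actions.

## 2 BACKGROUND

### 2.1 PRELIMINARIES

Consider a finite multi-agent Markov decision process (MMDP) with $n$ agents, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Let $\pi(a|s)=\prod_i\pi_i(a_i|s)$ be the joint policy and $\mu(s)$ its most probable joint action. We write $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$ and $d^\pi_\rho(s)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s)$. All identities are understood on the pairs with $d^\pi_\rho(s)\pi(a|s)>0$.

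Throughout, $\epsilon>0$ satisfies $\pi(\mu(s)|s)\ge e^{-\epsilon}$ for all $s$. We put
$$p=e^{-\epsilon},\qquad H=\frac1{1-\gamma},\qquad \beta=\frac{\log(1/\gamma)}{\epsilon},$$
so that $\gamma=p^\beta$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

For a critic $\hat Q$ and a weight $\nu\in(0,1]$, the interpolated objective (MAIPG, equation (27)) is
$$\hat J(\pi)=(1-\nu)J(\pi)+\nu\,\mathbb E_{s\sim\rho}\hat Q(s,\mu(s)).$$

### 2.2 VALUE FACTORIZATION METHODS

A critic is *fitted* to a target $y$ if it is a local minimizer, over a class $\mathcal Q$, of
$$\mathcal L(Q)=\mathbb E_{s\sim d^\pi_\rho,\,a\sim\pi}\big(y(s,a)-Q(s,a)\big)^2 .$$
As in MAIPG, the target is $y=Q^\mu$ unless stated otherwise. We consider three kinds of class.

- The *linear class* consists of all sums $\sum_iQ_i(s,a_i)$.
- The *monotonic class* consists of all functions $f(s,Q_1(s,a_1),\dots,Q_n(s,a_n))$, where $f$ is nondecreasing in each utility.
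- A class is *rescalable* if it is closed under replacing $Q(s,\cdot)$ by $\alpha Q(s,\cdot)+b$ at any one state $s$, for all $\alpha>0$ and $b\in\mathbb R$.

The first two classes are rescalable. So is a QMIX mixer of any fixed width whose output weights and bias are free functions of the state.

Let $B_{\rm lin}$, $B_{\rm mon}$ and $B_{\rm res}$ be the suprema of $|J(\pi)-\hat J(\pi)|/\nu$ for given $\epsilon$ and $\gamma$. They range over all MMDPs, policies and fitted critics, with any numbers of agents and actions. The last one also ranges over all rescalable classes.

### 2.3 EXISTING PERFORMANCE BOUNDS

With $\delta=\|Q^\mu-\hat Q\|_\infty$, Propositions 3 and 4 of MAIPG state
$$|J-\hat J|\le\nu\big(2\sqrt{2\epsilon}\,H^2+\delta\big),\qquad |J-\hat J|\le\nu\big(2\sqrt{2\epsilon}\,H^2+cL\sigma^2e^{\epsilon/2}\big).\tag{1}$$
The second bound concerns the linear class. It assumes that $\nabla_aQ^\mu$ is $L$-Lipschitz and that $\Pr_\pi(\|a-\mu(s)\|>\sigma)\le\sigma^4$ at every state.

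Theorem 1 of Lobel & Parr (2024), with reward error $1-p$ and $\ell_1$ transition error $2(1-p)$, gives the tight bound $|V^\pi-V^\mu|\le B_0$, where
$$B_0=\sum_{t\ge0}\gamma^t(1-p^{t+1})=\frac{1-p}{(1-\gamma)(1-\gamma p)}\le\min\{\epsilon H^2,H\}.$$
Thus $\nu B_0$ is the worst-case bias of the perfect critic $\hat Q=Q^\mu$. For an imperfect critic, these results combine to give $\nu(B_0+\delta)$.

## 3 METHOD

We express the greedy value of the critic as a weighted average of its target, and then compute the worst case for given weights. At a fixed state, $\mathbb E$ denotes expectation over $a\sim\pi(\cdot|s)$. We abbreviate $\mu=\mu(s)$, $p_i=\pi_i(\mu_i|s)$ and $P=\prod_ip_i\ge p$.

### 3.1 THE FACTORIZED Q-FUNCTION AS A WEIGHTED AVERAGE

The following lemma collects standard facts about least squares. Their sources are given in Appendix A.

**Lemma 1.** *Let $\hat Q$ be fitted to $y$ in a rescalable class. At every state there are weights $K=K_s$ on the joint actions such that $\hat Q(s,\mu)=\mathbb E[K(a)y(s,a)]$ and*
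$$\mathbb EK=1,\qquad \mathbb EK^2=K(\mu).\tag{2}$$
*These identities imply $k:=K(\mu)\in[1,1/P]$. For the monotonic class one can take $K=\mathbf 1_S/\pi(S|s)$ for a set $S\ni\mu$. For the linear class one can take*
$$K(a)=1+\sum_{i}\Big(\frac{\mathbf 1\{a_i=\mu_i\}}{p_i}-1\Big).\tag{3}$$

### 3.2 EXACT BIAS FOR GIVEN WEIGHTS

Define
$$\Phi(K)=\sum_{t\ge0}\gamma^t\,\mathbb E(K-p^t)_+ .$$

**Proposition 1** (Exact bias formula). *If $\mathbb EK=1$ at a state $s$, then*
$$\big|\mathbb E[KQ^\mu(s,\cdot)]-V^\pi(s)\big|\le\Phi(K).$$
*For every such $K$ and every product distribution with $P\ge p$, equality holds at the initial state of some MMDP. Consequently, $B_{\rm res}$ is the supremum of $\Phi(K)$ over all such distributions and all weights satisfying (2), and $B_{\rm lin}$ is the supremum over the weights (3).*

The perfect critic corresponds to $K=\mathbf 1\{a=\mu\}/P$. For these weights $\Phi(K)\le B_0$, with equality if $P=p$.

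## 4 THEORETICAL ANALYSIS

We first treat general classes, then the linear class, and finally critics that do not solve the idealized regression problem. All proofs are in Appendix B.

### 4.1 PERFORMANCE BOUNDS FOR GENERAL FACTORIZATIONS

**Proposition 2** (General bounds without approximation error). *Suppose that*
$$e^{-\epsilon}\ge\max\Big\{\gamma,\frac1{4-3\gamma}\Big\}.\tag{4}$$
*Then every fitted critic in every rescalable class satisfies*
$$|J(\pi)-\hat J(\pi)|\le\nu\,\frac{1-e^{-\epsilon}}{(1-\gamma)(1-\gamma e^{-\epsilon})}=\nu B_0,\tag{5}$$
*and the bound is attained. If (4) fails, then $B_{\rm res}>B_0$. For the monotonic class, (5) holds and is attained for all $\epsilon$ and $\gamma$.*

For $\gamma\ge1/3$, condition (4) reads $e^{-\epsilon}\ge\gamma$. For smaller $\gamma$ it follows from $e^{-\epsilon}\ge1/3$. The bounds (1) are below $\nu H$ only if $\epsilon<(1-\gamma)^2/8$, which implies (4). Whenever (1) is nontrivial in this sense, its second term can therefore be deleted and its first term replaced by the optimal one.

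Outside the range (4), the cost of factorization is governed by the negative weights. Let $\kappa_{\rm res}$ and $\kappa_{\rm lin}$ be the suprema of $\mathbb EK_-$ over the weights (2) and (3), respectively, subject to $P\ge p$.

**Proposition 3** (Bounds for arbitrary exploration). *For all $\epsilon$ and $\gamma$, and for $\bullet\in\{\mathrm{res},\mathrm{lin}\}$,*
$$\max\{B_0,\ \gamma B_0+H\kappa_\bullet\}\le B_\bullet\le B_0+H\kappa_\bullet .$$
*Moreover, $\kappa_{\rm res}=(e^{\epsilon/2}-1)/4$.*

The two sides differ by at most a factor $\gamma$. They also differ by at most $(1-\gamma)B_0\le1$, the reward of a single step.

The lower bounds for $B_{\rm res}$ use a specially chosen two-dimensional class at one state. A particular architecture can do better, as the monotonic and linear classes do.

### 4.2 PERFORMANCE BOUNDS FOR THE LINEAR FUNCTION CLASS

**Proposition 4** (Bounds for linear function class).

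1. *For all $\epsilon$ we have $\kappa_{\rm lin}\le\epsilon^2/2$. For $\epsilon\le\log(3/2)$ we have $\kappa_{\rm lin}=e^{-\epsilon}(1+\epsilon+\epsilon^2)-1$. As $\epsilon\to\infty$, $\kappa_{\rm lin}\sim\epsilon/\log\epsilon$.*
2. *If $(e^\epsilon-1)^\beta\le1/2$, then $B_{\rm lin}=B_0$. Put $\epsilon^*=(1-\gamma)\log_2\frac1{1-\gamma}$ and fix $\eta\in(0,1)$. For $\gamma$ close enough to $1$, we have $B_{\rm lin}=B_0$ for all $\epsilon\le(1-\eta)\epsilon^*$, and $B_{\rm lin}>B_0$ for all $\epsilon\ge(1+\eta)\epsilon^*$.*
3. *Suppose that the actions lie in Euclidean spaces, and that each $Q^\mu(s,\cdot)$ extends to a product of convex sets with an $L$-Lipschitz gradient. Then the fitted linear critic satisfies*
$$|J(\pi)-\hat J(\pi)|\le\nu\big(B_0+L\,\mathbb E_{s\sim\rho,\,a\sim\pi}\|a-\mu(s)\|^2\big).$$

Without smoothness, the worst-case bias thus grows like $\epsilon/\log\epsilon$ rather than exponentially.

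Under the tail assumption of MAIPG, the expectation in part 3 is at most $\sigma^2+R^2\min\{1,\sigma^4\}\le(1+R^2)\sigma^2$, where $R$ is the diameter of the joint action set. Hence the factor $e^{\epsilon/2}$ in (1) is unnecessary for every $\epsilon$.

### 4.3 PERFORMANCE BOUNDS FOR PRACTICAL CRITICS

A network that shares parameters across states need not be rescalable, and training may stop early. Both effects can be charged to a single optimization gap.

**Proposition 5** (Bounds for inexact critics). *Let $\hat Q$ be arbitrary, and let*
$$\Delta=\mathcal L(\hat Q)-\inf_{\alpha(\cdot)>0,\ b(\cdot)}\mathcal L\big(\alpha(s)\hat Q+b(s)\big).$$
*Then $|J(\pi)-\hat J(\pi)|\le\nu\big(B_{\rm res}+\sqrt{H\Delta/p}\big)$.*

Unlike $\delta$, the gap $\Delta$ can be made zero by refitting two numbers per state.

The analysis in MAIPG regresses on the true $Q^\mu$, whereas its algorithm bootstraps. To cover bootstrapping, fix $\lambda\in[0,1]$, a policy $\pi'\in\{\mu,\pi\}$ and an arbitrary $\hat Q_0$. Given $\hat Q_l$, let $y_l$ be the unique solution of
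$$y_l(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}\Big[(1-\lambda)\hat Q_l(s',\mu(s'))+\lambda\,\mathbb E_{a'\sim\pi'}y_l(s',a')\Big].\tag{6}$$
Let $\hat Q_{l+1}$ be any critic fitted to $y_l$, and let $\hat J_l$ be the objective formed with $\hat Q_l$. Convergence is not assumed.

**Proposition 6** (Bounds for TD($\lambda$) critics). *For the monotonic class, $\limsup_l|J-\hat J_l|\le\nu B_0$ for all $\epsilon$ and $\gamma$. For every rescalable class and $e^{-\epsilon}\ge\gamma$,*
$$\limsup_{l\to\infty}|J-\hat J_l|\le\nu\Big(B_0+\frac{2H}\gamma\,4^{-\beta}\Big).$$
*The base $4$ is optimal. For $\lambda=0$, fixed $\gamma$ and $\epsilon\to0$, the worst-case excess over $\nu B_0$ is $\nu\,4^{-(1+o(1))\beta}$.*

The worst-case cost of bootstrapping is therefore positive, but exponentially small in $1/\epsilon$.

## 5 A MATRIX GAME

Two agents each choose one of two actions. If the choices agree, the team receives reward $1$ at this and every later step. Otherwise it receives $0$ forever.

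For any ordering of each agent's actions, the values of $Q^\mu$ alternate between $0$ and $H$ along an increasing chain of three joint actions. Hence every monotonic critic, and in particular every linear one, has $\delta\ge H/2$.

For $\gamma=0.99$ and $\epsilon=10^{-3}$, the bounds on $|J-\hat J|/\nu$ are as follows.

| Bound | Value |
|---|---|
| MAIPG, first bound in (1) | more than $944$ |
| $B_0+\delta$, using Lobel & Parr (2024) | more than $59$ |
| Proposition 2 | $B_0\approx9.10$ |
| Proposition 6, with TD($\lambda$) targets | at most $B_0+0.0002$ |

As $\epsilon\to0$, the first two bounds stay above $50$ and the last two tend to $0$.

At this discount factor, (1) is nontrivial only for $\epsilon<1.25\cdot10^{-5}$. The bound (5) holds for $\epsilon\le0.01$ in every rescalable class, for $\epsilon\le0.044$ in the linear class, and for every $\epsilon$ in the monotonic class.

## 6 CONCLUSION AND FUTURE WORKS

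In the range (4), a fitted critic from a rescalable class has the same worst-case bias as a perfect critic, and this range cannot be enlarged. Like the bounds they improve, our results concern the value of the interpolated objective for finite action sets. Sharp bounds for its gradient, and finite-sample bounds on $\Delta$, are left for future work.

## REFERENCES

R. Barlow, D. Bartholomew, J. Bremner and H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

A. Chattopadhyay and J. Zubizarreta. On the implied weights of linear regression for causal inference. *Biometrika*, 2023.

S. Gu et al. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. *NeurIPS*, 2017.

J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 1968.

A. Hallak, A. Tamar, R. Munos and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. arXiv:1509.05172, 2015.

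S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

MAIPG. *Multi-Agent Interpolated Policy Gradients*. Manuscript.

A. Montenegro et al. Learning optimal deterministic policies with stochastic policy gradients. arXiv:2405.02235, 2024.

T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*, 2018.

H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 1958.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

L. van der Laan and N. Kallus. Bellman calibration for V-learning in offline reinforcement learning. arXiv:2512.23694, 2025.

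J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

Y. Wang, B. Han, T. Wang, H. Dong and C. Zhang. DOP: Off-policy multi-agent decomposed policy gradients. arXiv:2007.12322, 2020.

## A RELATED WORKS

**Value factorization methods.** Wang et al. (2021, Theorem 1) solve the linear regression problem in closed form under a product policy. They also show that fitted Q-iteration with this class can diverge. Their solution is the classical projection of Hájek (1968), and (3) is its value at the greedy action. Wang et al. (2020, Fact 2) control linear critics by Taylor expansion, as do MAIPG and part 3 of our Proposition 4. The monotonic case of Lemma 1 is the level-set averaging property of isotonic regression (Barlow et al. (1972)).

**Single-agent RL.** Interpolated policy gradients were introduced by Gu et al. (2017). Montenegro et al. (2024) compare stochastic and deterministic policies under Lipschitz assumptions. The constant $B_0$ is due to Lobel & Parr (2024). Our Proposition 1 extends their overlap argument and their extremal example to signed weights. Classical error bounds for TD learning are multiples of the best approximation error (Tsitsiklis & Van Roy (1997); Hallak et al. (2015)). Van der Laan & Kallus (2025) recalibrate a value predictor by a one-dimensional map and control its calibration error without realizability. The refit in Proposition 5 is in the same spirit.

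**Least squares.** Writing a regression estimate as a signed average is standard (see Chattopadhyay & Zubizarreta (2023)), as are the reproducing identities (2). Bounding an expected positive part by a quadratic is a classical device for moment problems (Scarf (1958)). Our contribution is the sharp bounds and thresholds obtained by combining these identities with the discounted functional $\Phi$.

## B OMITTED PROOFS

### B.1 OMITTED PROOFS IN SECTION 3

*Proof of Lemma 1.* Fix $s$. Suppose that a subspace $F\subseteq L^2(\pi(\cdot|s))$ contains $1$ and $\hat Q(s,\cdot)$ and is orthogonal to the residual $y-\hat Q$. Since $P>0$, there is $K\in F$ with $\mathbb E[Kg]=g(\mu)$ for all $g\in F$. Then
$$\hat Q(s,\mu)=\mathbb E[K\hat Q]=\mathbb E[Ky].$$
Taking $g=1$ and $g=K$ gives (2). Moreover, $k=\mathbb EK^2\ge\max\{1,Pk^2\}$, so $1\le k\le1/P$. It remains to exhibit $F$.

For a rescalable class, differentiate the loss in $\alpha$ and $b$ at $(1,0)$. This shows that $F=\mathrm{span}\{1,\hat Q(s,\cdot)\}$ works.

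For the monotonic class, let $S$ be a level set of $\hat Q(s,\cdot)$. For small $|\tau|$, the function $\hat Q(s,\cdot)+\tau\mathbf 1_S$ is an increasing function of $\hat Q(s,\cdot)$, so this perturbation stays in the class. Hence the span of the level-set indicators works. Then $K=\mathbf 1_S/\pi(S|s)$ for the level set containing $\mu$.

For the linear class, let $F$ consist of all additive functions. The function (3) lies in $F$. By independence, it satisfies $\mathbb E[Kg(a_i)]=g(\mu_i)$ for every $i$ and $g$. ∎

*Proof of Proposition 1.* Let $u_t(a)$ and $v_t(a)$ be the expected rewards at time $t$ when starting from $(s,a)$ and then following $\mu$ and $\pi$, respectively. Every path up to time $t$ has probability under $\pi$ at least $p^t$ times its probability under $\mu$. Hence $v_t\ge p^tu_t$ and $1-v_t\ge p^t(1-u_t)$. As $u_t\in[0,1]$,
$$Ku_t-v_t\le(K-p^t)_+,\qquad K(1-u_t)-(1-v_t)\le(K-p^t)_+ .$$
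Since $\mathbb EK=1$, these give $|\mathbb E[Ku_t-v_t]|\le\mathbb E(K-p^t)_+$. Multiplying by $\gamma^t$ and summing proves the inequality.

For equality, choose $T\ge1$ such that $p^T$ is smaller than every positive value of $K$. Take an initial state $s_0$, states $(a,t)$ for $1\le t\le T$, and an absorbing state with reward $0$.

- At $s_0$ the policy is the given distribution. Action $a$ earns $\mathbf 1\{K(a)>1\}$ and leads to $(a,1)$.
- At $(a,t)$ the greedy action has probability exactly $p$. It earns $\mathbf 1\{K(a)>p^t\}$ and leads to $(a,\min\{t+1,T\})$. Every other action earns $0$ and leads to the absorbing state.

If necessary, give the first agent further actions, unused at $s_0$, so that an action of probability $p$ can be the most probable one. Then
$$Q^\mu(s_0,a)=\sum_t\gamma^t\mathbf 1\{K(a)>p^t\},\qquad Q^\pi(s_0,a)=\sum_t\gamma^tp^t\mathbf 1\{K(a)>p^t\}.$$
Thus $\mathbb E[KQ^\mu(s_0,\cdot)]-V^\pi(s_0)=\Phi(K)$.

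Together with Lemma 1, this proves the formula for $B_{\rm lin}$ and the upper bound for $B_{\rm res}$. For the matching lower bound, let $K$ satisfy (2). Use the class that equals $\mathrm{span}\{1,K\}$ at $s_0$ and is unrestricted elsewhere. By (2), $\mathbb E[Kg]=g(\mu)$ on this span. The fitted critic therefore has $\hat Q(s_0,\mu)=\mathbb E[KQ^\mu(s_0,\cdot)]$. ∎

### B.2 OMITTED PROOFS IN SECTION 4.1

Write $\mathbb E[\,\cdot\,;\mathrm{off}]$ for the expectation restricted to $a\ne\mu$. Weights satisfying (2) have $Pk=1-\mathbb E[K^2/k;\mathrm{off}]$. Since $k\ge1$, for $c\in[0,1]$ we obtain
$$\mathbb E(K-c)_+=1-Pc+\mathbb E\big[(K-c)_+-K^2/k;\ \mathrm{off}\big].\tag{7}$$

**Lemma 2.** *Let $X$ take finitely many values and satisfy $\mathbb EX=\mathbb EX^2$. Put $k=1/(p+(1-p)\mathbb EX)$. There are weights satisfying (2), with $P=p$ and $K(\mu)=k$, whose law given $a\ne\mu$ is that of $kX$. For $c\in[0,1]$ they satisfy*
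$$\mathbb E(K-c)_+-(1-pc)=(1-p)\,\mathbb E\big[(kX-c)_+-kX^2\big].\tag{8}$$
*For fixed $x>0$ and small $\eta>0$, one such $X$ equals $x$ with probability $\eta$ and otherwise equals a number $\xi=O(\eta)$ that does not depend on $p$.*

*Proof.* Let only the first agent randomize. Give its greedy action probability $p$. Split the remaining mass among actions of probability less than $p$, labelled so that the conditional law of the label is that of $X$. Then $\mathbb EK=k(p+(1-p)\mathbb EX)=1$ and $\mathbb EK^2=k^2(p+(1-p)\mathbb EX^2)=k$. Identity (8) is (7). For the last claim, let $\xi$ be the root near $0$ of $(1-\eta)\xi(1-\xi)=-\eta x(1-x)$. ∎

*Proof of Proposition 2.* With a single agent, the linear and monotonic classes contain $Q^\mu$. Proposition 1 with $K=\mathbf 1\{a=\mu\}/p$ shows that the value $B_0$ is attained in both. Hence all three suprema are at least $B_0$.

For the monotonic class, $\mathbb E(K-c)_+=1-c\,\pi(S|s)\le1-pc$ for $c\in[0,1]$. Thus $\Phi(K)\le B_0$.

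For a rescalable class, put
$$\psi(x)=(1-\gamma)\sum_{t\ge0}\gamma^t(x-p^t)_+,\qquad m=\frac{1-\gamma}{1-\gamma p}.$$
Then $(1-\gamma)B_0=1-pm$. Summing (7) over $c=p^t$ gives
$$(1-\gamma)\Phi(K)=1-Pm+\mathbb E\big[\psi(K)-K^2/k;\ \mathrm{off}\big].\tag{9}$$
For $x\le0$ we have $\psi(x)=0$. For $x>0$ the positive terms of the series form a tail, so $\psi(x)=\max_{j\ge0}\gamma^j(x-mp^j)$. Since $\sup_{x>0}(x-b)/x^2=1/(4b)$ for $b>0$,
$$\sup_{x>0}\frac{\psi(x)}{x^2}=\frac1{4m}\,\sup_{j\ge0}\Big(\frac\gamma p\Big)^j .$$
This is at most $p$ exactly when $\gamma\le p$ and $4mp\ge1$. The latter inequality is $p(4-3\gamma)\ge1$. Hence (4) is equivalent to
$$\psi(x)\le px^2\quad\text{for all real }x.$$

Suppose that (4) holds. As $p\le P\le1/k$, the last term of (9) is nonpositive. So $\Phi(K)\le B_0$, which proves (5).

Suppose that (4) fails, and choose $z>0$ with $\psi(z)>pz^2$. Apply Lemma 2 with $x=pz$, so that $k=1/p+O(\eta)$. The function $\psi$ is nonnegative and $1$-Lipschitz, so (8) gives
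$$\frac{1-\gamma}{1-p}\big(\Phi(K)-B_0\big)\ge\eta\big(\psi(kx)-kx^2\big)-k\xi^2=\eta\big(\psi(z)-pz^2\big)+O(\eta^2).$$
This is positive for small $\eta$. By Proposition 1, $B_{\rm res}>B_0$. ∎

*Proof of Proposition 3.* We have $\mathbb EK_+=1+\mathbb EK_-$ and $K(\mu)\ge1$. Hence, for $c\in[0,1]$,
$$1-c+\mathbb EK_-\le\mathbb E(K-c)_+\le1-pc+\mathbb EK_- .\tag{10}$$
Sum over $c=p^t$ with coefficients $\gamma^t$, and use $\sum_t\gamma^t(1-p^t)=\gamma B_0$. This gives
$$\gamma B_0+H\,\mathbb EK_-\le\Phi(K)\le B_0+H\,\mathbb EK_- .$$
Take suprema and recall that $B_\bullet\ge B_0$.

To compute $\kappa_{\rm res}$, put $Z=K/k$. By (2), $\mathbb E[Z;\mathrm{off}]=\mathbb E[Z^2;\mathrm{off}]=:u$ and $P+u=1/k$. Let $h=\sqrt P/(1+\sqrt P)$. For all real $z$ we have $z_-\le(z-h)^2/(4h)$, with equality at $z=\pm h$. Applying this on $a\ne\mu$ gives
$$\mathbb EZ_-\le\frac{(1-2h)u+h^2(1-P)}{4h}=\frac{P^{-1/2}-1}4\,(P+u).$$
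Thus $\mathbb EK_-\le(P^{-1/2}-1)/4\le(e^{\epsilon/2}-1)/4$. Equality holds in Lemma 2 when $X=\pm h$ with probabilities $(1\pm h)/2$, for which $\mathbb EX=\mathbb EX^2=h^2$. ∎

### B.3 OMITTED PROOFS IN SECTION 4.2

Put $w_i=1/p_i-1$, $e_1=\sum_iw_i$ and $e_2=\sum_{i<j}w_iw_j$. The set $D=\{i:a_i\ne\mu_i\}$ takes each value with probability $P\prod_{i\in D}w_i$, and (3) becomes
$$K=1-|D|+\sum_{i\notin D}w_i .$$
Since $1/P=\prod_i(1+w_i)$, we have $P(1+e_1+e_2)\le1$ and $e_1\le e^\epsilon-1$. If $e_1\le1$, then $K\ge0$ for $|D|\le1$ and $K\le0$ for $|D|\ge2$. In that case
$$\mathbb EK_-=\mathbb EK_+-1=P(1+e_1+2e_2)-1\le Pe_2.\tag{11}$$

*Proof of Proposition 4, part 1.* We have $K_-\le(|D|-1)_+\le\binom{|D|}2$ and $\sum_i(1-p_i)\le\epsilon$. Hence $\mathbb EK_-\le\epsilon^2/2$.

Let $\epsilon\le\log(3/2)$, so that $e_1\le1/2$. Replace an agent with parameter $w$ by two agents with parameter $x$, where $(1+x)^2=1+w$. This preserves $P$. It changes $e_1+2e_2$ by $x^2(1-2(e_1-w))\ge0$.

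Split all agents repeatedly. Then $\max_iw_i\to0$, so $e_1\to\ell:=\log(1/P)$ and $2e_2\to\ell^2$. By (11), the supremum of $\mathbb EK_-$ for given $P$ is $e^{-\ell}(1+\ell+\ell^2)-1$. This function increases on $[0,1]$, which gives the stated formula.

For large $\epsilon$, write $K-1=\sum_iZ_i$ as in (3). The $Z_i$ are independent and centered, with $\mathbb E(Z_i)_+\le1$ and variance $w_i$. Fix $M>0$ and put $N=\epsilon/\log(1+M)$.

As $\sum_i\log(1+w_i)\le\epsilon$, at most $N$ agents have $w_i>M$. By concavity of the logarithm, the other agents have total variance at most $MN$. Hence
$$\mathbb EK_-\le\mathbb E(K-1)_+\le N+\tfrac12\sqrt{MN}.$$
The choice $M=\epsilon/\log^2\epsilon$ gives $(1+o(1))\epsilon/\log\epsilon$.

Conversely, take the largest $n$ with $n\log(n\log n)\le\epsilon$, so that $n\sim\epsilon/\log\epsilon$. Let $p_i=1/(n\log n)$, with enough actions for $\mu_i$ to be the most probable one. With probability at least $1-1/\log n$ every agent deviates, and then $K=1-n$. Thus $\mathbb EK_-\ge(1-o(1))n$. ∎

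*Proof of part 2.* Put $W=e^\epsilon-1$ and assume $W^\beta\le1/2$, so that $e_1\le W<1$. By (10) and (11), for all $c\in[0,1]$,
$$\mathbb E(K-c)_+\le1-pc+Pe_2 .$$
On $a\ne\mu$ we have $K\le e_1\le W$. So for $c\in[W,1]$,
$$\mathbb E(K-c)_+=P(1+e_1-c)\le1-pc-Pe_2 .$$
Let $j$ be the first $t$ with $p^t<W$. Then $\gamma^j<W^\beta\le1/2$, and
$$(1-\gamma)(\Phi(K)-B_0)\le Pe_2\big(\gamma^j-(1-\gamma^j)\big)\le0 .$$
This proves $B_{\rm lin}=B_0$.

For the converse, take two agents with $w_1=w_2=w=e^{\epsilon/2}-1\ge\epsilon/2$, so that $P=p$. On $a\ne\mu$, the weight is $w$ with probability $2pw$ and $-1$ with probability $pw^2$. Using $\mathbb E(K-c)_+=1-\mathbb E\min(K,c)$, we obtain
$$(1-\gamma)(\Phi(K)-B_0)=pw^2(1-2G),\qquad G=(1-\gamma)\sum_t\gamma^t\min\{1,p^t/w\}.$$
Now let $j$ be the first $t\ge0$ with $p^t\le w$. With $m$ as in B.2, we have $G\le1-\gamma^j(1-m)$ and $\gamma^j\ge\gamma\min\{1,w\}^\beta$. Thus $B_{\rm lin}>B_0$ whenever
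$$\gamma(1-m)\min\{1,\epsilon/2\}^\beta>1/2.\tag{12}$$

Finally, let $\epsilon=c\epsilon^*$ with $c>0$ fixed and $\gamma\to1$. Then $\epsilon$, $\beta$ and $m$ tend to $0$, and $\beta\log(1/\epsilon)\to(\log2)/c$. So both $W^\beta$ and the left side of (12) tend to $2^{-1/c}$.

For fixed $\gamma$, the first of these quantities increases in $\epsilon$ as long as $W<1$. The second is nondecreasing for all $\epsilon$. Taking $c=1-\eta$ and $c=1+\eta$ completes the proof. ∎

*Proof of part 3.* Write $g=Q^\mu(s,\cdot)$. By (3) and independence,
$$\hat Q(s,\mu)-g(\mu)=\mathbb E\Big[\sum_i\big(g(\mu_i,a_{-i})-g(a)\big)-\big(g(\mu)-g(a)\big)\Big].$$
Expand every difference to first order at the sampled action $a$. The linear terms cancel. The absolute values of the remainders sum to at most
$$\tfrac L2\sum_i\|a_i-\mu_i\|^2+\tfrac L2\|a-\mu\|^2=L\|a-\mu\|^2.$$
Add $|V^\mu(s)-V^\pi(s)|\le B_0$ and average over $\rho$. ∎

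### B.4 OMITTED PROOFS IN SECTION 4.3

*Proof of Proposition 5.* The functions $\alpha(s)\hat Q+b(s)$ with $\alpha\ge0$ form a rescalable class. In $L^2(d^\pi_\rho\times\pi)$ this class is a finitely generated cone, hence closed and convex. Let $\tilde Q$ be the projection of $Q^\mu$ onto it.

The bias of $\tilde Q$ is at most $\nu B_{\rm res}$. The projection inequality gives $\|\hat Q-\tilde Q\|^2\le\mathcal L(\hat Q)-\mathcal L(\tilde Q)=\Delta$. Since $d^\pi_\rho(s)\pi(\mu(s)|s)\ge(1-\gamma)p\,\rho(s)$, the Cauchy–Schwarz inequality yields
$$\mathbb E_{s\sim\rho}\big|\hat Q(s,\mu(s))-\tilde Q(s,\mu(s))\big|\le\sqrt{H\Delta/p}.$$
The triangle inequality completes the proof. ∎

*Proof of Proposition 6.* For $l\ge1$, let $K^l_s$ be the weights of Lemma 1 for the fit of $\hat Q_l$ to $y_{l-1}$. The ratio $\pi'/\pi$ has the form $\mathbf 1_S/\pi(S|s)$ with $\mu\in S$, so it also satisfies (2).

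All these weights have $\mathbb E|K|\le A$, where $A=1$ in the monotonic case and $A=p^{-1/2}$ otherwise. In both cases $\gamma A<1$. By (6), $\|y_l\|_\infty\le H+\gamma A\|y_{l-1}\|_\infty$, so the targets are uniformly bounded.

**Expansion.** Fix $l\ge1$, put $T=l-1$, and run $\pi$ from $s_0$. Set $K_0=K^l_{s_0}$ and $i_0=l-1$. For $1\le j\le T$, toss an independent coin:

- with probability $\lambda$, set $K_j=\pi'(\cdot|s_j)/\pi(\cdot|s_j)$ and $i_j=i_{j-1}$;
- otherwise, set $K_j=K^{i_{j-1}}_{s_j}$ and $i_j=i_{j-1}-1$.

Put $M_t=\prod_{j\le t}K_j(a_j)$ and $N_t=\prod_{j\le t}K_j(\mu(s_j))$. By (2) and successive conditioning,
$$\mathbb EM_t=1,\qquad\mathbb E[M_t^2/N_t]=1,\qquad1\le N_t\le p^{-(t+1)}.$$
Unrolling (6) gives
$$\hat Q_l(s_0,\mu(s_0))=\sum_{t<T}\gamma^t\,\mathbb E[M_tr_t]+\gamma^T\,\mathbb E\big[M_T\,y_{i_T}(s_T,a_T)\big].$$
The last term is $O((\gamma A)^T)$. As $r_t\in[0,1]$ and $\mathbb EM_t=1$,
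$$|\hat Q_l(s_0,\mu(s_0))-V^\pi(s_0)|\le\sum_{t<T}\gamma^t\,\mathbb E(M_t-1)_++o(1)\qquad(l\to\infty).$$

**Monotonic class.** Here $0\le M_t\le p^{-(t+1)}$, so $(M_t-1)_+\le(1-p^{t+1})M_t$. The sum is at most $B_0$.

**Rescalable class.** Suppose first that $p^{t+1}\ge1/4$. Then $(M_t-1)_+\le M_t^2/4\le M_t^2/N_t$. With probability at least $p^{t+1}$, the actions $a_0,\dots,a_t$ are all greedy. On that event $M_t=N_t$, so $(M_t-1)_+=M_t^2/N_t-1$. Therefore
$$\mathbb E(M_t-1)_+\le1-p^{t+1}.$$
These terms contribute at most $B_0$.

Let $t_0$ be the first $t$ with $p^{t+1}<1/4$. For $t\ge t_0$ use $\mathbb E(M_t-1)_+=\frac12\mathbb E|M_t-1|\le\frac12p^{-(t+1)/2}$. Since $\beta\ge1$, these terms contribute at most
$$\frac{(p^{t_0+1})^{\beta-1/2}}{2\gamma(1-\gamma/\sqrt p)}\le\frac{4^{-\beta}}{\gamma(1-\sqrt\gamma)}\le\frac{2H}\gamma4^{-\beta}.$$

**Optimality.** Fix $c\in(0,1/4)$. In Lemma 2 take $x=2c$, and fix $\eta$ so small that
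$$\mathbb E[(X-c)_+-X^2]\ge\eta(c-4c^2)-\xi^2>0 .$$
Let $K$ be the resulting weights, and let $j$ be the first $t$ with $p^t\le c$. Use the MMDP and class from the proof of Proposition 1, with every reward threshold $p^t$, $t\ge0$, replaced by $p^{j+t}$.

Prepend a chain of $j$ states leading to $s_0$, and start at its first state. On the chain the class is unrestricted. The greedy action has probability $p$, earns $1$ and advances. Every other action earns $0$ and leads to the absorbing state.

For $\lambda=0$, the iteration has the following fixed point. It equals $Q^\mu$ after $s_0$, equals the projection of $Q^\mu$ at $s_0$, and is backed up exactly along the chain. For this critic,
$$\frac{\hat J-J}\nu=\sum_{t<j}\gamma^t(1-p^{t+1})+\sum_{t\ge j}\gamma^t\,\mathbb E(K-p^t)_+ .$$
By (8), this exceeds $B_0$ by at least
$$\gamma^jH(1-p)\,\mathbb E\big[(kX-c)_+-kX^2\big].$$
As $\epsilon\to0$ we have $k\to1$, and always $\gamma^j\ge\gamma c^\beta$. For small $\epsilon$ the excess is therefore at least $C\epsilon c^\beta$, where $C>0$ depends only on $c$ and $\gamma$. Since $\epsilon=4^{-o(\beta)}$ and $c<1/4$ was arbitrary, the claim follows. ∎
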